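# Non-automatizability in PAC-Semantics Without Binary Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juba showed that an algorithm for PAC-automatizing $TC_0$-Frege breaks Diffie-Hellman key exchange, even if it only handles affine distributions with independently masked attributes. He also showed that a quasipolynomial-time algorithm of this kind for $AC_0$-Frege yields subexponential-time factoring. His argument rests on the formalization of binary arithmetic in $TC_0$-Frege by Bonet, Pitassi, and Raz, and on a translation of those proofs into $AC_0$-Frege. We give one self-contained argument for both theorems that needs neither ingredient. Our refutations never compute a large integer. They follow an estimate of $u/p$ modulo 1, accurate to two decimal places, using case analysis on quantities of polynomial range.

## 1 Introduction

In PAC-Semantics [21], a reasoning algorithm receives a query together with partially hidden examples from an unknown distribution. It must tell queries that are often true from queries that have short refutations. The examples can be a real help: resolution is PAC-automatizable in quasipolynomial time when the distribution is affine and attributes are hidden independently [11]. Juba [10, Theorems 12 and 13] proved that, in the same setting, $TC_0$-Frege and $AC_0$-Frege remain cryptographically hard.

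That proof has three layers. At the bottom is the theorem of Bonet, Pitassi, and Raz [6] that $TC_0$-Frege efficiently proves the Diffie-Hellman key to be well defined. To obtain it, they develop binary addition, iterated addition, modular reduction and iterated multiplication inside the proof system, including conversion to and from Chinese remainder representation. Next is the simulation of Bonet et al. [5], which moves these proofs into $AC_0$-Frege. At the top is Juba's parity encoding of the secrets, which makes the examples useless. Nearly all of the work is in the two imported layers.

We know of no earlier proof that avoids this arithmetic. Jeřábek [9] has since formalized iterated multiplication in the uniform theory $VTC^0$, and the recent $TC_0$-Frege upper bounds of Uezato and Sonoda [20] still follow [6] for their integer laws. The hardness result of Arteche, Carenini, and Gray [1] concerns lattice problems and does not give the Diffie-Hellman conclusion. The NP-hardness results of Atserias and Müller [2] and Papamakarios [16] rest on telling short refutations from long ones, which a PAC-automatizing algorithm need not do.

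In this work we remove the two lower layers. Let $p$ be the Diffie-Hellman modulus. Modulo 1, the number $1/p$ is exponentially close to a sum of fractions with small prime denominators. A rough estimate $\alpha(u)$ of $u/p$ modulo 1 can therefore be read off the residues of $u$ modulo those primes. We express "$p$ divides $u$" by saying that $\alpha(u),\alpha(2u),\alpha(4u),\ldots$ are all near zero. A three-line calculation shows that this property survives addition, at the cost of two terms of the sequence. By repeated addition it also survives multiplication by constants. The Diffie-Hellman identity then follows from a telescoping sum. The only operation to formalize is the summation of small numbers, and that is easy to do directly in either proof system.

Several ingredients are borrowed. Computing products by discrete logarithms modulo small primes is due to Beame, Cook, and Hoover [3]. Estimating a quotient by a sum of small fractions is familiar from division circuits [19, 7], and such sums are analyzed in bounded arithmetic in [9]. Reading the array $g^{2^{i+j}}$ by rows and by columns is the idea behind the formulas of [6], and replacing counting gates by divide and conquer is the idea behind [5]. We keep the parity encoding of [10], which goes back to Ishai, Sahai, and Wagner [8]. Our contribution is to carry out the entire refutation on the rough estimates, so that no product, quotient or remainder is ever reconstructed.

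## 2 Preliminaries

### 2.1 PAC-Semantics

**Definition 1 (Validity, affine distributions)** A formula is *$\rho$-valid* under a distribution $D$ on assignments if a sample from $D$ satisfies it with probability at least $\rho$. We call $D$ *affine* if it is uniform on the solution set of a consistent linear system over $\mathbb F_2$.

In particular, the uniform distribution is affine.

### 2.2 Model of partial information

Fix a constant $\mu\in(0,1)$. An example from $M_\mu(D)$ is obtained by drawing an assignment from $D$ and revealing each coordinate independently with probability $\mu$. The other coordinates are replaced by $*$. As in [10], our algorithms may toss $\mu$-biased coins.

**Definition 2 (PAC-automatizability [10])** A proof system is *PAC-automatizable for affine distributions under $M_\mu$ in time $T$* if for each constant $\epsilon>0$ there is an algorithm with the following behavior. Given $\varphi,N,\gamma,\delta$ and examples from $M_\mu(D)$, where $D$ is affine, it halts in time $T(N,1/\gamma,1/\delta)$. With probability at least $1-\delta$,

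- it accepts if $\varphi$ is $(\epsilon+\gamma)$-valid, and
- it rejects if $\varphi$ has a refutation of size at most $N$ from extra premises whose conjunction simplifies to true on an example with probability at least $1-\epsilon+\gamma$.

We always take $\epsilon=1/2$, $\gamma=1/3$ and $\delta\le 1/2$. Our refutations use no extra premises.

### 2.3 Bounded-depth Frege systems

We use the sequent calculi of Maciel and Pitassi [13], as presented in [10]. A proof is a sequence of sequents whose formulas have constant depth, and its size is the total size of those formulas. A refutation of $\varphi$ is a proof of $\varphi\to$. The system $AC_0$-Frege has the usual structural rules, cut, and rules for $\neg$ and unbounded $\wedge,\vee$. The system $TC_0$-Frege adds parity connectives and threshold connectives $\mathrm{Th}_j$ ("at least $j$ inputs are true"). The threshold axioms are $\to\mathrm{Th}_0(\Delta)$ and, for $j\ge1$, $\mathrm{Th}_j()\to$. For a formula $F$ and a list $\Delta$, the threshold rules yield

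$$\mathrm{Th}_j(F,\Delta)\to \mathrm{Th}_j(\Delta),\ F\wedge \mathrm{Th}_{j-1}(\Delta)
\qquad\text{and}\qquad
F\vee \mathrm{Th}_j(\Delta),\ \mathrm{Th}_{j-1}(\Delta)\to \mathrm{Th}_j(F,\Delta).$$

We treat the two systems together. For $TC_0$-Frege put $B=1$. For $AC_0$-Frege fix a rational $\beta>0$ and put $B=\lceil n^\beta\rceil$. A formula or proof is *short* if it has size $n^{O(B)}$ and depth $O(1)$, with constants depending only on $\beta$. Lines may be reused, so chaining polynomially many short proofs gives a short proof.

#### 2.3.1 Case analysis and sums

**Definition 3 (Register)** A *register* $X$, with a range $S$ of size polynomial in $n$, is a family of short formulas $[X=s]$, $s\in S$, together with short proofs that exactly one of them holds.

A variable is a register with range $\{0,1\}$. We write an assertion about $O(B)$ registers as a table: the disjunction of $\bigwedge_j[X_j=s_j]$ over the tuples $(s_j)$ that satisfy it.

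**Proposition 4 (Case analysis)** *Consider a sequent of short total size whose formulas are short and built with $\wedge,\vee,\neg$ from the formulas of $O(B)$ registers. If it is true for every tuple of values in their ranges, it has a short proof.*

**Proof:** Fix one of the $n^{O(B)}$ tuples. The hypotheses $[X_j=s_j]$ prove or refute each formula $[X_j=s]$. By induction they prove or refute each formula built from these, according to its truth value, and so they prove the sequent. Remove the hypotheses one register at a time, by cutting with the sequent saying that the register has a value. ■

Thus a function of $O(B)$ registers, with polynomial range and written as a table, is again a register. We will nest such definitions only a constant number of times. The next lemma provides long sums and lets us reason about them *termwise*.

**Lemma 5** *Let $G$ be a cyclic group of polynomial order, and let $m$ be polynomially bounded. For each list $X=(X_1,\ldots,X_m)$ of $G$-valued registers, a register $\Sigma X$ for their sum can be constructed in time $n^{O(B)}$ so that the following holds. For any three such lists, any integer linear form $f$, and any sets $E_1,\ldots,E_m\subseteq G$, there is a short proof of*

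$$\big\{f(X_j,X'_j,X''_j)\in E_j\big\}_{j\le m}\ \to\ f(\Sigma X,\Sigma X',\Sigma X'')\in E_1+\cdots+E_m .$$

**Proof:** It suffices to arrange the summands as the leaves of a tree of fan-in $O(B)$, of the same shape for all lists, with a register at each node that is provably the sum of its children. The assertion for the leaves below a node then follows from the assertions for its children by one case analysis.

In $AC_0$-Frege, take a balanced $B$-ary tree and define each node from its children by a table. The height is constant.

In $TC_0$-Frege, the nodes are the prefix sums, each having the previous prefix sum and one summand as children. We define them directly. Let $G=\mathbb Z_r$. For a list $\Delta$ of at most $mr$ formulas and $0\le v\le|\Delta|$, put

$$[\#\Delta=v]\ =\ \bigwedge_{0\le j\le v}\mathrm{Th}_j(\Delta)\ \wedge \bigwedge_{v<j\le mr}\neg\mathrm{Th}_j(\Delta).$$

These formulas visibly exclude one another. The threshold axioms and rules, applied to each conjunct, give $\to[\#()=0]$ and

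$$[\#\Delta=v],\,F\to[\#(F,\Delta)=v+1],\qquad [\#\Delta=v],\,\neg F\to[\#(F,\Delta)=v].$$

By induction on the list, $\#\Delta$ is a register. Let $\Delta_0$ be empty, and obtain $\Delta_j$ by prepending $[X_j\ge1],\ldots,[X_j\ge r-1]$ to $\Delta_{j-1}$. For each pair of values of $\#\Delta_{j-1}$ and $X_j$, we prove $\#\Delta_j=\#\Delta_{j-1}+X_j$ by $r-1$ uses of the displayed sequents. The $j$th prefix sum is $\#\Delta_j \bmod r$. ■

### 2.4 The Diffie-Hellman problem and its propositional encoding

We are given a modulus $2\le p<2^n$, not necessarily prime, and residues $g$, $x=g^a$ and $y=g^b$ modulo $p$. We must find $\sigma=g^{ab}\bmod p$. Since $\sigma\equiv x^b\equiv y^a$, it does not matter which exponents represent $x$ and $y$. So we may assume $0\le a,b<2^n$. Let $g_j$ (for $j<2n$) and $x_j,y_j$ (for $j<n$) be the representatives of $g^{2^j},x^{2^j},y^{2^j}$ in $\{1,\ldots,p\}$. Write $\|z\|$ for the distance from $z$ to the nearest integer.

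*The estimate.* Let $Q$ consist of the first $10n^3+8$ primes that divide no $g_j$ and no $y_j$. Fewer than $3n^2$ primes are excluded, so by Chebyshev's bound the members of $Q$ are polynomially bounded. Let $\Pi$ be their product and let $L=200|Q|$. By the Chinese remainder theorem we can compute integers $\tau_q$ with

$$\sum_{q\in Q}\frac{\tau_q}{q}\equiv\frac{\lfloor \Pi/p\rfloor}{\Pi}\pmod 1 .$$

For an integer $u$, define elements of the cyclic group $\frac1L\mathbb Z/\mathbb Z$ by

$$\alpha_q(u)=\frac1L\left\lfloor \frac{L\tau_q u}{q}\right\rfloor,\qquad \alpha(u)=\sum_{q\in Q}\alpha_q(u).$$

Note that $\alpha_q(u)$ depends only on $u\bmod q$. The roundings contribute an error of at most $1/200$ in total, and replacing $1/p$ by $\lfloor\Pi/p\rfloor/\Pi$ contributes at most $|u|/\Pi$. As $\Pi\ge 256\cdot 2^{10n^3}$,

$$\|\alpha(u)-u/p\|\le 0.01\qquad\text{whenever } |u|\le 2^{10n^3}.\tag{1}$$

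We use (1) only for particular integers. It is never proved inside a Frege system.

*The registers.* The variables are $c_0,\ldots,c_{n-1}$, intended to be the bits of $a$. A *monomial* is a formal product $h^c=\prod_i h_i^{c_i}$, where the $h_i$ are positive integers coprime to $\Pi$. Monomials are multiplied by multiplying their bases coordinatewise. A *binomial* is a formal integer linear combination of at most two monomials. Integers are regarded as multiples of the monomial $\mathbf 1^c$, whose bases are all 1.

For each $q\in Q$, find a primitive root by exhaustive search, and let $\mathrm{ind}_q$ be the corresponding discrete logarithm. Lemma 5 gives a register

$$\Lambda_q(h)=\sum_i c_i\,\mathrm{ind}_q(h_i)\in\mathbb Z_{q-1},$$

whose value determines $h^c\bmod q$. For a binomial $U$, we can therefore define a register $\alpha_q(U)$ as a function of at most two registers $\Lambda_q(h)$. A second use of Lemma 5 gives the register $\alpha(U)=\sum_q\alpha_q(U)$. Its formulas are short however large the integers in $U$ are. Our substitute for "$p$ divides $U$" is

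$$Z_k(U)\ =\ \bigwedge_{s=0}^{k}\big[\,\|\alpha(2^sU)\|\le0.05\,\big].$$

*The queries.* Put $K=9n^3$ and

$$W_j=\prod_{i<n}g_{i+j}^{c_i},\qquad Y=\prod_{i<n}y_i^{c_i},\qquad \Phi=\bigwedge_{j<n}Z_K(W_j-x_j).$$

For $0\le t\le n$ and $w\in\{0,0.1,\ldots,0.9\}$, let

$$\varphi_{t,w}\ =\ \Phi\wedge\big[\,\|\alpha(2^tY)-w\|\le0.05\,\big].$$

These $10(n+1)$ formulas can be constructed from $p,g,x,y$ in time $n^{O(B)}$.

## 3 Cryptographic non-automatizability in PAC-Semantics

We first show that $\varphi_{t,w}$ has a short refutation unless $w$ is close to $2^t\sigma/p$. The refutation uses just three properties of the registers $\alpha(U)$.

**Lemma 6** *For binomials $U$ and $V$, the following have short proofs.*

*(a) $\|\alpha(U+V)-\alpha(U)-\alpha(V)\|\le0.01$, provided $U+V$ is a binomial.*

*(b) $[c_i=e]\to[\alpha(U)=\alpha(V)]$, provided $U$ and $V$ become the same binomial when $c_i$ is set to the bit $e$.*

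*(c) For an integer $A$, the assertion that the register $\alpha(A)$ has its correct value.*

**Proof:** (a) Whatever values the registers $\Lambda_q(h)$ take, the residues computed for $U$ and $V$ add up to the residue computed for $U+V$. So case analysis proves $\alpha_q(U+V)-\alpha_q(U)-\alpha_q(V)\in\{0,1/L\}$. Sum termwise over $q$, and recall that $|Q|/L=1/200$.

(b) It is enough to treat the case where $V$ is the result of setting $c_i=e$ in $U$. This turns each term $Ah^c$ into $Ah_i^e\,\tilde h^c$, where $\tilde h$ is $h$ with its $i$th entry replaced by 1. Under the hypothesis $c_i=e$, termwise comparison gives $\Lambda_q(h)-\Lambda_q(\tilde h)=e\,\mathrm{ind}_q(h_i)$. Case analysis then gives $\alpha_q(U)=\alpha_q(V)$. Sum termwise over $q$.

(c) Termwise, $\Lambda_q(\mathbf 1)=0$. This fixes the value of each $\alpha_q(A)$, and we sum termwise again. ■

The next lemma is the heart of the argument. Adding two estimates adds their errors, but looking two doublings ahead more than halves each error.

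**Lemma 7** *For binomials $U,V$ and $0\le k\le K$, the following have short proofs.*

*(i) $Z_{k+2}(U),Z_{k+2}(V)\to Z_k(U+V)$, provided $U+V$ is a binomial.*

*(ii) $Z_{k+4n}(U)\to Z_k(dU)$ for an integer $1\le d<2^n$, and also $Z_{k+4n}(U)\to Z_k(d^{c_i}U)$ if $d$ is coprime to $\Pi$.*

*(iii) $Z_K(A)$, for an integer multiple $A$ of $p$ with $|A|\le2^{n^2}$.*

**Proof:** (i) Fix $s\le k$ and write $u_j=\|\alpha(2^{s+j}U)\|$. By hypothesis $u_0,u_1,u_2\le0.05$. Since $\|2z\|=2\|z\|$ when $\|z\|\le1/4$, Lemma 6(a) gives

$$2u_1\le u_2+0.01,\qquad 2u_0\le u_1+0.01 .$$

Hence $u_1\le0.03$ and $u_0\le0.02$. The same holds for $V$, so Lemma 6(a) gives

$$\|\alpha(2^s(U+V))\|\le0.02+0.02+0.01=0.05 .$$

For each $s$, this deduction is a single case analysis on seven registers.

(ii) By doubling and adding, we reach $dU$ from $U$ in at most $2n$ additions of multiples of $U$. Apply (i) to each addition. For $d^{c_i}U$, split on the value of $c_i$. Lemma 6(b) reduces the goal to $Z_k(U)$ in one case and to $Z_k(dU)$ in the other.

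(iii) For $s\le K$ we have $|2^sA|\le2^{10n^3}$, so $\|\alpha(2^sA)\|\le0.01$ by (1). Apply Lemma 6(c). ■

**Theorem 8** *For each $0\le t\le n$, some $\varphi_{t,w}$ is satisfiable, and every $\varphi_{t,w}$ with $\|w-2^t\sigma/p\|>1/8$ has a short refutation.*

**Proof:** Set $c$ to the bits of $a$. Then $W_j\equiv g^{2^ja}\equiv x_j \pmod p$ and $|W_j-x_j|\le2^{n^2}$, so $\Phi$ holds by (1). Some $w$ lies within $0.05$ of $\alpha(2^tY)$, which proves the first claim.

The refutation need only exist, so it may depend on $b$. Write $b=\sum_{j\in J}2^j$ and put $H_i=\prod_{j\in J}g_{i+j}$. Then $H_i\equiv y_i$ and $\prod_{j\in J}x_j\equiv\sigma$ modulo $p$. Consider the chain

$$Y=\prod_{i<n} y_i^{c_i}\ \leadsto\ \prod_{i<n}H_i^{c_i}=\prod_{j\in J}W_j\ \leadsto\ \prod_{j\in J}x_j\ \leadsto\ \sigma .$$

The middle equality needs no proof, since its two sides are the same monomial. Carrying out the first two arrows one factor at a time, we obtain a sequence $Y=F_0,F_1,\ldots,F_r=\sigma$ of integer multiples of monomials, with $r\le2n+1$.

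Each difference $F_{m-1}-F_m$ is one of the binomials

$$y_i^{c_i}-H_i^{c_i},\qquad W_j-x_j,\qquad \prod_{j\in J}x_j-\sigma\tag{2}$$

multiplied by the factors left unchanged in that step. Expand each unchanged $H_i^{c_i}$ or $W_j$ into its factors $g_{i+j}^{c_i}$. The multiplier is then a product of at most $n^2$ factors of the kinds allowed in Lemma 7(ii).

From $\Phi$ we have a short proof of $Z_K$ for each binomial in (2). For the second it is a conjunct of $\Phi$, and for the third it is Lemma 7(iii). For the first, split on $c_i$, use Lemma 6(b) to pass to the integer $0$ or $y_i-H_i$, and apply Lemma 7(iii).

At most $n^2$ uses of Lemma 7(ii) now give $Z_{5n^3}(F_{m-1}-F_m)$ for each $m$. Add these differences in order, using Lemma 7(i). The partial sums are the binomials $Y-F_m$, and there are at most $2n$ additions. Since $5n^3-4n\ge n$, we obtain a short proof of

$$\Phi\to Z_n(Y-\sigma).$$

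In particular, $\Phi$ proves $\|\alpha(2^t(Y-\sigma))\|\le0.05$. By Lemma 6(c) and (1), the register $\alpha(2^t\sigma)$ provably lies within $0.01$ of $2^t\sigma/p$. Lemma 6(a) therefore gives $\|\alpha(2^tY)-2^t\sigma/p\|\le0.07$. As $0.07+0.05<1/8$, a last case analysis contradicts the remaining conjunct of $\varphi_{t,w}$. ■

We can now prove the main theorem, Theorem 12 of [10]. The statement there also assumes a subexponential upper bound on $T$ and that $g$ is a generator. We need neither assumption.

**Theorem 9** *Suppose that $TC_0$-Frege is PAC-automatizable for affine distributions under $M_\mu$ in time $T$, where $T(N,3,1/\delta)\ge\Omega(N)$. Then there are a polynomial $P$ and an algorithm that, given any $n$-bit $p$ and residues $g,g^a,g^b$ modulo $p$, outputs $g^{ab}\bmod p$ with probability at least $1-\delta$ in time*

$$\tilde O\!\left(n\,T\!\left(P(n)\log\tfrac1\delta,\ 3,\ \tfrac n\delta\right)\right).$$

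**Proof:** Choose $\ell=O(n\log\frac1\delta)$ such that $4^n n\mu^\ell\le\delta/n$. In every query, replace each $c_i$ by the parity of its own block of $\ell$ new variables. Making the same replacement throughout a refutation preserves every inference, adds one to the depth, and multiplies the size by $O(\ell)$. So for a suitable polynomial $P$, the refutations from Theorem 8 now have size at most $N=P(n)\log\frac1\delta$, and each query can be written in time $\tilde O(N)$.

Run the PAC-automatizing algorithm three times on each query and take the majority answer. Use size bound $N$, failure probability $\delta/n$, and masked examples from the *uniform* distribution, generating their coordinates as they are read. If any run reaches $4^n$ steps, abandon the procedure and find $a$ by exhaustive search. This takes $2^n\mathrm{poly}(n)=O(4^n)$ further steps, which is within a constant factor of the time already spent.

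A query with a refutation of size at most $N$ is accepted by a run with probability at most $\delta/n$, because the uniform distribution is affine.

Suppose instead that $\varphi_{t,w}$ has a satisfying assignment $c^*$. Let $D$ be uniform on the assignments whose block parities are $c^*$. Then $D$ is affine, and the substituted query is 1-valid under $D$. If a mask hides at least one variable in every block, the revealed bits are uniform under $D$, just as they are in our simulation. A mask fails to do so with probability at most $n\mu^\ell$. Thus the first $4^n$ simulated examples are within statistical distance $\delta/n$ of examples from $M_\mu(D)$. A run therefore rejects within $4^n$ steps with probability at most $2\delta/n$.

The probability that some majority answer is wrong on a query of either kind is at most $10(n+1)\cdot3(2\delta/n)^2$. This is at most $\delta$ for $n\ge61$, and smaller instances can be solved by search. If no such answer is wrong, Theorem 8 shows that for each $t$ some $w_t$ is accepted, and that it satisfies

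$$\|w_t-z_t\|\le1/8,\qquad\text{where } z_t=2^t\sigma/p \bmod 1 .$$

We recover $\sigma$ by successive halving, as in phase estimation [12]. Start with $v_n=w_n$, and suppose that $\|v_{t+1}-z_{t+1}\|\le2^{t+1-n}/8$. The two solutions of $2v\equiv v_{t+1}\pmod 1$ are $1/2$ apart, and one of them is within $2^{t-n}/8$ of $z_t$. That solution is within $3/16<1/4$ of $w_t$, so it is the one nearer to $w_t$. Take it as $v_t$. In the end $\|v_0-\sigma/p\|\le2^{-n}/8$, so rounding $pv_0$ gives $\sigma$ modulo $p$.

There are $30(n+1)$ runs in all, which gives the time bound. ■

The same algorithm proves Theorem 13 of [10]. To pass from Diffie-Hellman to factoring we use the square-root trick of [17, 14, 4]. We combine it with the following standard fact from Miller's reduction of factoring to order finding ([15]; see [18, Section 5]): *if $p$ is odd and has at least two distinct prime factors, then at least half of the $u\in\mathbb Z_p^*$ have even order $r$ and satisfy $u^{r/2}\not\equiv-1\pmod p$.*

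**Theorem 10** *Suppose that for some constant $\kappa$, $AC_0$-Frege (of each fixed depth) is PAC-automatizable for affine distributions under $M_\mu$ in time $2^{\log^\kappa(N/\delta)}$. Then for every $\eta>0$, a randomized algorithm factors $n$-bit integers in time $2^{n^\eta}$.*

**Proof:** We may assume $\kappa\ge1$. Choose a rational $0<\beta\le\eta/(2\kappa)$, and run the preceding algorithm with $\delta=1/2$ on the $AC_0$ versions of the queries. Express the parity of each block of $\ell=O(n)$ variables by the short formula that Lemma 5 provides for $G=\mathbb Z_2$. The substituted refutations have constant depth and size $N=2^{O(n^\beta\log n)}$. So we solve any Diffie-Hellman instance with probability at least $1/2$ in time $2^{O((n^\beta\log n)^\kappa)}=2^{o(n^\eta)}$.

Even numbers and prime powers can be handled in polynomial time, so let $p$ be odd with at least two distinct prime factors. Choose $u$ at random from $\{1,\ldots,p-1\}$. If $u$ is not a unit, $\gcd(u,p)$ is a proper factor. Otherwise, with probability at least $1/2$, its order is $r=2^{j+1}r'$ with $r'$ odd and $0\le j<n$, and $u^{r/2}$ is a square root of 1 other than $\pm1$.

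In that case put $v=u^{2^j}$, which has order $2r'$, and take $g=v^4$ and $x=y=v^2$. This is a Diffie-Hellman instance with $a=b=(r'+1)/2$. Its solution is $\sigma\equiv v^{r'+1}\equiv v\,u^{r/2}$, so $\gcd(\sigma-v,p)$ is a proper factor of $p$. We do not know $j$, so we try every $j<n$, stopping each attempt at the time bound above. Polynomially many repetitions factor $p$ completely with high probability, in total time $2^{o(n^\eta)}$. ■

## 4 Discussion and directions for future work

Theorem 8 makes no reference to examples. It therefore also reproves the classical non-automatizability results of [6, 5]. The distribution-free bound of [10, Theorem 10] follows as well: omit the parities, mask every variable, and let $D$ be a point mass on a satisfying assignment.

Two features of the problem keep the argument short. The reduction knows the public values when it writes the queries, and the refutation may also depend on the secret $b$. Every multiplication is then by a constant, possibly switched on or off by one variable, and approximate additivity is enough to handle it.

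We have not tried to minimize depth. Before the parity substitution, threshold connectives are nested only twice, once for $\Lambda_q$ and once for $\alpha$. It would be interesting to know whether a single layer suffices for the Diffie-Hellman problem. The argument says nothing about resolution under general distributions, which was the main question left open in [10].
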